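# Limits of Higher Order Relaxations for $L_1$ Matching on Planar Templates

Claude

*Autonomous unpublished manuscript*

**Abstract**—Jiang, Drew, and Li match a template to an image by solving linear relaxations of an $L_1$-regularized labeling problem in shrinking trust regions. We ask how much a stronger relaxation can achieve. For a square lattice template of side $n$ with unit weights and 2D displacements of range $R$, we construct matching costs on which the Sherali-Adams and Lasserre relaxations of order $\ell$ underestimate the optimum by a factor $\Omega(\sqrt{\log R}/\ell)$, provided $n\ge C\ell R$. Thus no fixed order gives a constant factor, although the template is planar. The bound survives branching into $\exp(n^2/R)$ trust regions. For $\ell\ge16$, we also give a rounding scheme on these templates. With 2D labels, it loses a factor $O(1+\sqrt{\log n}/\ell)$ on relaxed solutions of bounded strain entropy, a class that contains our example. For $L_1$ labels of dimension up to $n$ and unrestricted solutions, we show that the worst gap is $\Theta(1+\log n/\ell)$.

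**Index Terms**—Matching, metric labeling, integrality gap, linear programming, semidefinite programming, trust regions.

## 1 Introduction

Deformable matching assigns a displacement to every site of a template, balancing appearance against smoothness. With an $L_1$ smoothness term and 1D displacements, the problem is solved exactly by a minimum cut [2] or a linear program (LP) [4]. For 2D displacements, Jiang, Drew, and Li [1] replace each cost surface by its lower convex hull, solve an LP on the Delaunay graph of the sites, and repeat in smaller trust regions. Their rounding argument bounds the energy by three times the LP value plus an additive term. It is natural to try to remove that term by strengthening the relaxation.

The usual strengthenings form a hierarchy. The pairwise LP [3], [4] keeps a joint label distribution on every edge, and has integrality gap $O(\log k)$ for $k$ labels [4], [5]. Cycle and cluster constraints [6] tighten it. The Sherali-Adams relaxation [7] of order $\ell$ keeps a distribution for every set of $\ell$ sites, and the Lasserre relaxation [8] adds a semidefinite constraint. On planar graphs, a fixed order often comes within $1+\varepsilon$ of the optimum. This holds for vertex cover and independent set [9], and for maximum constraint satisfaction [10]. Since Delaunay graphs are planar, one might expect the same for matching.

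The closest earlier lower bounds concern general metric labeling. Karloff et al. [11] proved an $\Omega(\log k)$ gap for the pairwise LP. Hardness of approximation was shown in [12] and, under the Unique Games Conjecture, in [13]. Reductions of the latter kind also give gaps for strong semidefinite relaxations [14]. These constructions do not have planar site graphs. The planar inapproximability result of [15] allows nonmetric pairwise terms. For labels in the plane, lower bounds on embedding the earthmover distance into $L_1$ [16], [17] restrict the rounding of pairwise solutions, but do not address planar templates or higher orders. Lavenant [18] explains why local liftings of continuous energies differ from their convex envelopes.

In this paper, we show that the expectation fails in the setting of [1], even with equal weights. Let the template be a square lattice of side $n$, triangulated or not.

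- With 2D labels of range $R$ and $n\ge C\ell R$, both hierarchies have gap $\Omega(\sqrt{\log R}/\ell)$ at order $\ell$ (Proposition 1).
- For $\ell\ge16$, the gap is always $O(1+\log n/\ell)$. With 2D labels, the rounding loss is $O(1+\sqrt{\log n}/\ell)$ for solutions of bounded *strain entropy*, a measure of how concentrated the deformation is (Proposition 2). For $R=\sqrt n$, our example is extremal in this class.
- Trust regions do not remove the lower bound, and following the relaxed solution can discard every good matching (Propositions 3 and 4).
- For the higher dimensional $L_1$ labels also considered in [1], the gap reaches $\Omega(\log n/\ell)$, which is optimal for $16\le\ell\le\log n$ (Proposition 5).

The construction writes a system of parity equations into the matching costs at $m$ scales. Every labeling must tear at every scale, and the costs of the tears add up to a multiple of $m$. A relaxed solution need not tear. It pays only for smooth deformations, which are orthogonal across scales and cost a multiple of $\sqrt m$.

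Several ingredients come from elsewhere. The parity systems are those of Grigoriev [19] and Schoenebeck [20]. Passing values along rows and columns is the grid tiling idea of Marx [21]. Nested bumps, and their behavior in $L_1$ and $L_2$, are familiar from diamond and Laakso graphs [22], [23], and hard instances were composed across scales for sparsest cut in [24]. Our rounding combines portals [25], [26] with sampling along a tree decomposition [27]. What we add is an encoding of all scales in a single 2D displacement on a planar template, and an entropy analysis of the rounding that matches it.

## 2 Matching by Higher Order Relaxations

Let $n\ge2$ be a power of two and $S=\{0,\dots,n\}^2$. The neighbor set $\mathcal N$ contains all horizontal and vertical unit edges, and at most one diagonal of each unit square. This covers the pixel grid and every Delaunay triangulation of $S$. A site has at most eight neighbors.

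A labeling gives each site $p$ a displacement $u_p$ from a finite set $\mathcal L\subset\mathbb R^d$. Its energy is
$$E(u)=\sum_{p\in S}c(p,u_p)+\sum_{\{p,q\}\in\mathcal N}\|u_p-u_q\|,\tag{1}$$
where $c\ge0$ and $\|\cdot\|$ is the $L_1$ norm. This is the objective of [1] with all weights equal to one. Its minimum is $E_{opt}$. Constants in $O(\cdot)$ and $\Omega(\cdot)$ are absolute.

### 2.1 The Relaxations

Consider any collection of finite-valued variables. A *solution of order $\ell$* is a family $\xi$ of distributions $\xi_A$, one on the assignments of each set $A$ of at most $\ell$ variables, with consistent marginals. Form a matrix indexed by pairs $(A,\alpha)$, where $|A|\le\ell/2$ and $\alpha$ is an assignment of $A$. Its entry at $(A,\alpha),(B,\beta)$ is the probability under $\xi_{A\cup B}$ that both assignments occur. We call $\xi$ *semidefinite* if this matrix is positive semidefinite.

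For matching, the variables are the $u_p$ and $\ell\ge2$. We obtain $E(\xi)$ by taking the expectation of each term of (1). Let $LP_\ell$ be its minimum over solutions of order $\ell$, and $SDP_\ell$ its minimum over semidefinite ones. These are the Sherali-Adams and Lasserre bounds, with order counted in sites. The *gap* is the ratio of $E_{opt}$ to the bound.

The LP of [1] charges an edge only the distance between the two mean displacements. By convexity of the norm, its value $E_{LP}$ satisfies
$$E_{LP}\le LP_2\le LP_\ell\le SDP_\ell\le E_{opt}.$$
A gap for $SDP_\ell$ therefore applies to all of these relaxations.

**Property 1.** *(a) If $\xi,\xi'$ have order $\ell$ on the same index set, then $\{\xi_A\otimes\xi'_A\}$ has order $\ell$. (b) If each new variable is a function of at most $k$ old variables, then an old solution of order $k\ell$ induces a new solution of order $\ell$. Both operations preserve semidefiniteness.*

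**Proof.** Consistency is immediate. In (a), the new matrix is a principal submatrix of the Kronecker product of the old ones. In (b), the indicator of an assignment of at most $\ell/2$ new variables is a sum of indicators of assignments of at most $k\ell/2$ old variables. The old matrix $M$ is thus replaced by a matrix of the form $BMB^T$. □

We use one external result. Choose $10g$ equations modulo 2 in $g$ variables independently, each with three distinct uniformly random variables and a uniformly random right side. There is a constant $\gamma>0$ such that, with probability tending to one as $g\to\infty$, the variables have a semidefinite solution of order $\lfloor\gamma g\rfloor$ in which every equation holds with probability one ([20]; see also [19]).

**Property 2.** *There is an integer $C_0$ such that, for every $\ell\ge2$ and $g=C_0\ell$, some system of $10g$ such equations in $g$ variables satisfies the following.*

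*(a) It has a semidefinite solution of order $4\ell$ in which every equation holds with probability one.*

*(b) Every partial assignment leaving at most $g/10$ variables unassigned violates at least $g$ equations whose three variables are all assigned.*

**Proof.** Fix a partial assignment as in (b). A random equation avoids the unassigned variables and is violated with probability at least $0.7/2=0.35$. By Hoeffding's inequality, fewer than $g$ equations do so with probability at most $e^{-1.25g}$. There are at most $3^g$ partial assignments, so (b) holds with probability tending to one. The cited result gives (a) when $C_0$ is large enough. □

### 2.2 A Hard Instance with 2D Labels

Fix $\ell\ge2$ and a system from Property 2, numbering its equations and variables from zero. Let $R\ge32$ and
$$\mathcal L=[-R,R]^2\cap\mathbb Z^2,\qquad m=\lfloor\log_{32}R\rfloor,\qquad n\ge10g\cdot32^m.$$
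For each scale $j=1,\dots,m$, put $w_j=32^{j-1}$ and define a periodic tent function on the integers by
$$h_j(s)=\max\{0,\;w_j-|(s\bmod 32w_j)-16w_j|\}.$$
At scale $j$, column $s$ *carries* equation $\lfloor s/32^j\rfloor\bmod10g$, and row $t$ carries variable $\lfloor t/32^j\rfloor\bmod g$.

Name the four satisfying assignments of each equation by the digits $\mathcal D=\{-3,-1,1,3\}$, and the two values of each variable by the digits $\pm1$. A pair $(a,b)\in\mathcal D^m\times\{\pm1\}^m$ is *admissible* at $(s,t)$ if the following holds at every scale $j$: when the variable of row $t$ occurs in the equation of column $s$, assignment $a_j$ gives it the value $b_j$.

Define
$$X(s,a)=\sum_{j=1}^m a_jh_j(s),\qquad \mathcal A_{(s,t)}=\{(X(s,a),X(t,b)):(a,b)\text{ admissible at }(s,t)\}.$$
The sets $\mathcal A_p$ are nonempty. They lie in $\mathcal L$ because $3\sum_jw_j<32^m$. The matching cost is a scaled distance transform,
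$$c(p,z)=8\min_{z'\in\mathcal A_p}\|z-z'\|.\tag{2}$$

We first show that changes at different scales cannot cancel.

**Property 3.** *Let $a,a'\in\mathcal D^m$ and $J=\{j:h_j(s)>0,\ a_j\ne a'_j\}$. If $J$ is nonempty and $i=\max J$, then*
$$\sum_{j\in J}h_j(s)\le\tfrac{15}{14}h_i(s)\le|X(s,a)-X(s,a')|.$$

**Proof.** Suppose $k>j$ and both $h_k(s)$ and $h_j(s)$ are positive. The value $h_k(s)$ is the distance from $s$ to an endpoint of its tent, and this endpoint is a multiple of $32w_j$. Since $h_j(s)>0$, every such multiple is at distance at least $15w_j$ from $s$. Hence $h_k(s)\ge15h_j(s)$.

Summing a geometric series gives $\sum_{j<i}h_j(s)\le h_i(s)/14$, which proves the first inequality. Distinct digits differ by at least 2 and at most 6. The right side is therefore at least $(2-6/14)h_i(s)$. □

Suppose that admissible digits have been chosen at every site. At scale $j$, charge $h_j(s)$ to each vertical edge in column $s$ across which $a_j$ changes. Charge $h_j(t)$ to each horizontal edge in row $t$ across which $b_j$ changes. Let $W_j$ be the total charge at scale $j$.

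**Property 4.** *For every choice of admissible digits and every $j$, $W_j\ge n^2/(409600\,g)$.*

**Proof.** Write $w=w_j$. Starting at the origin, cut the template into half-open tiles of width $320gw$ and height $32gw$. Since $n\ge320gw$, there are at least $n^2/(40960g^2w^2)$ complete tiles.

Fix a tile and an integer $r$ with $|r|<w$. Take its columns and rows whose coordinates equal $16w+r$ modulo $32w$. There is one column for each equation and one row for each variable, and $h_j=w-|r|$ on all of them. Call such a column *broken* if $a_j$ is not constant on it within the tile. Define broken rows in the same way using $b_j$.

At least $g/10$ of these lines are broken. Indeed, if at most $g/10$ rows are broken, the other rows define a partial assignment. By Property 2, it violates at least $g$ fully assigned equations. The column of each such equation is broken. Otherwise, its constant digit would satisfy the equation and, by admissibility at the three crossings, agree with the partial assignment.

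Each broken line contains an edge charged $w-|r|$. Different tiles and offsets use different edges, and $\sum_{|r|<w}(w-|r|)=w^2$. Every tile therefore contributes at least $gw^2/10$. □

For a relaxed solution $\xi$, let $V(\xi)$ be the smoothness part of $E(\xi)$, and let $\theta=V(\xi)/|\mathcal N|$ be its average per edge. We define the *strain entropy*
$$H(\xi)=\frac1{V(\xi)}\sum_{\{p,q\}\in\mathcal N}\mathbb E_\xi\left[\|u_p-u_q\|\ln^+\frac{\|u_p-u_q\|}{\theta}\right],$$
where $\ln^+x=\max(0,\ln x)$, and $H=0$ if $V=0$. Since $\ln^+x\le x$,
$$H(\xi)\le\frac{|\mathcal N|}{V(\xi)^2}\sum_{\{p,q\}\in\mathcal N}\mathbb E_\xi\|u_p-u_q\|^2.\tag{3}$$
Thus $H$ is bounded whenever the root mean square difference across an edge is comparable to the mean difference.

**Property 5.** *The instance has a semidefinite solution $\xi^0$ of order $\ell$ with zero matching cost, $E(\xi^0)\le3n^2\sqrt m$, and $H(\xi^0)=O(1)$.*

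**Proof.** For each scale $j$, take a copy of the solution in Property 2(a). At site $(s,t)$, read $a_j$ from the three variables in the equation of column $s$, and $b_j$ from the variable of row $t$. This uses at most four variables, so it gives a semidefinite solution of order $\ell$ indexed by the sites. Take the product over all scales and set $u_{(s,t)}=(X(s,a),X(t,b))$. By Property 1, the result $\xi^0$ is semidefinite of order $\ell$. Its digits are admissible with probability one, so its matching cost is zero.

In every local distribution, sites in the same column have the same first coordinate, and sites in the same row have the same second coordinate. Put $\epsilon_j(s)=h_j(s+1)-h_j(s)$. If either $h_j(s)$ or $h_j(s+1)$ is nonzero, columns $s$ and $s+1$ have the same digit $a_j$. The first coordinate therefore changes between these columns by
$$Z=\sum_{j=1}^m a_j\epsilon_j(s).$$

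Choose $s$ uniformly from $\{0,\dots,n-1\}$, noting that $32^m$ divides $n$. The value $\epsilon_j(s)$ is $1$ when $\lfloor s/w_j\rfloor\bmod32=15$, is $-1$ when this residue is 16, and is zero otherwise. Given $s$, the $a_j$ are independent, and the law of $a_j$ depends only on $\lfloor s/32^j\rfloor$. Hence $\epsilon_j$ has mean zero and is independent of $(a_j,\dots,a_m,\epsilon_{j+1},\dots,\epsilon_m)$.

Taken from coarse to fine, the terms of $Z$ are thus martingale differences bounded by 3. It follows that
$$m/16\le\mathbb EZ^2\le9m/16.$$
For the corresponding change $Z'$ of the second coordinate between rows, $\mathbb EZ'^2=m/16$. So $\mathbb E|Z|+\mathbb E|Z'|\le\sqrt m$. Horizontal and vertical edges together cost at most $n(n+1)\sqrt m$, and diagonals at most $n^2\sqrt m$. This proves the energy bound.

Azuma's inequality gives $\mathbb EZ^4=O(m^2)$. By Hölder's inequality,
$$\mathbb E|Z|\ge(\mathbb EZ^2)^{3/2}/(\mathbb EZ^4)^{1/2}=\Omega(\sqrt m).$$
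Therefore $V(\xi^0)=\Omega(n^2\sqrt m)$. The sum in (3) is $O(n^2m)$, so $H(\xi^0)=O(1)$. □

**Proposition 1.** *There is a constant $C$ such that, for all $\ell\ge2$, $R\ge32$, and powers of two $n\ge C\ell R$, the 2D instance above satisfies*
$$E_{opt}=\Omega\!\left(\frac{n^2\log R}{\ell}\right),\qquad SDP_\ell=O\!\left(n^2\sqrt{\log R}\right).$$
*In particular, its gap is $\Omega(\sqrt{\log R}/\ell)$.*

**Proof.** Take $C=10C_0$. The second bound is Property 5.

For the first, moving $u_p$ to a nearest point of $\mathcal A_p$ does not increase the energy, by (2) and the degree bound. We may thus assume $u_p\in\mathcal A_p$ for all $p$, and choose admissible digits representing each label. Apply Property 3 to the first coordinate on vertical edges and to the second coordinate on horizontal edges. Each edge costs at least the sum of its charges over all scales. Hence $E(u)\ge\sum_jW_j=\Omega(mn^2/\ell)$ by Property 4. □

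This also bears on the additive term in [1]. Fix $\ell$ and a factor $\kappa\ge1$. Use $m=\Theta(\kappa^2\ell^2)$ scales, with a sufficiently large constant, and multiply all sets $\mathcal A_p$ by $\lfloor R/32^m\rfloor$. Both energy bounds scale by this number. For $R\ge32^m$ and large $n$, we obtain
$$E_{opt}\ge\kappa\,SDP_\ell+2^{-O(\kappa^2\ell^2)}R\,|\mathcal N|.$$
A rounding guarantee with a fixed factor against a relaxation of fixed order therefore needs an additive term per edge proportional to the search range.

### 2.3 Rounding a Higher Order Solution

Now let the costs and the dimension $d$ be arbitrary. Let $\xi$ have order $\ell\ge16$; it need not be semidefinite. Let $k$ be the largest power of two with $16k\le\ell$. Extend $\xi$ to $\mathbb Z^2$ by letting every point copy the label of its nearest site in $S$.

For a lattice square whose side $D$ is a power of two, the *portals* are its boundary points at spacing $\max(1,D/k)$, starting from the corners. There are at most $4k$ of them.

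**Algorithm 1.** *Rounding Through Portals*

1. Choose $\sigma_1,\sigma_2$ independently and uniformly from $\{0,\dots,n-1\}$. Recursively divide the root square $[-\sigma_1,2n-\sigma_1]\times[-\sigma_2,2n-\sigma_2]$ into four closed squares, down to unit squares.
2. Sample labels for the portals of the root from $\xi$.
3. Proceed downward. At each nonunit square, sample the portals of its four children jointly from $\xi$, conditioned on its own portal labels. Pass each child its part of the sample.
4. Give each site the label it receives from one fixed unit square of $[0,n]^2$ containing it.

The set sampled in Step 3 contains the parent's portals and has at most $16k$ points. By induction, every such sample has the law prescribed by $\xi$. However, neighboring squares can give different labels to a common point.

To measure this disagreement, consider the $2(n+1)$ horizontal and vertical lattice lines that meet $S$. Repeatedly bisect the part of each line within the root. Let $\mathcal I$ be the set of resulting intervals of length at least two, including the initial ones. For $I\in\mathcal I$ with endpoints $p,q$ and midpoint $o$, put
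$$\eta(I)=\mathbb E_\xi\left\|u_o-\tfrac12(u_p+u_q)\right\|.$$

**Property 6.** *Write $V=V(\xi)$, $H=H(\xi)$, and $\Lambda=\log_2(2n)$. For every shift,*
$$\sum_{I\in\mathcal I}\eta(I)\le V\min\left\{\frac\Lambda2,\ \sqrt{\frac{\Lambda(H+\ln(2d)+2)}2}\right\}.$$

**Proof.** On each line, sample the two endpoints and then, recursively, each midpoint conditioned on the ends of its interval. This produces a random sequence of labels with the correct law on every unit edge and on every triple defining an $\eta(I)$.

Split the increments of this sequence into the positive and negative parts of their coordinates. We obtain $2d$ nonnegative sequences $v=(v_1,\dots,v_{2n})$ whose sum is the sequence of increment norms. They vanish outside the template. Let $v(I)$ denote the sum over $I$, and let $I',I''$ be the halves of $I$. Then
$$\eta(I)\le\tfrac12\,\mathbb E\sum_v|v(I')-v(I'')|,\qquad \mathbb E\sum_{I}\sum_v v(I)\le\Lambda V.\tag{4}$$
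This proves the first bound and settles the case $V=0$.

For $x,y\ge0$, Pinsker's inequality gives
$$\frac{(x-y)^2}{x+y}\le2\left(x\ln\frac{2x}{x+y}+y\ln\frac{2y}{x+y}\right),$$
with the usual conventions at zero. Apply it with $x=v(I')$ and $y=v(I'')$. On one line the right sides telescope. If $\bar v$ is the average of $v$, then for every $\tau>0$,
$$\sum_I\frac{(v(I')-v(I''))^2}{v(I)}\le2\sum_iv_i\ln\frac{v_i}{\bar v}\le2\sum_i\left(v_i\ln^+\frac{v_i}\tau+\tau\right).$$
The last step uses $\bar v\ln(\tau/\bar v)\le\tau$.

Take $\tau=\theta/(2d)$. At an increment of norm $x$, the terms in parentheses for the $2d$ sequences sum to at most $x\ln^+(x/\theta)+x\ln(2d)+\theta$. All lines together have $4n(n+1)\le2|\mathcal N|$ increments. Hence
$$\mathbb E\sum_I\sum_v\frac{(v(I')-v(I''))^2}{v(I)}\le2V(H+\ln(2d)+2).$$
The second bound follows from this, (4), and the Cauchy-Schwarz inequality. □

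**Proposition 2.** *For every instance of (1) and every solution $\xi$ of order $\ell\ge16$, Algorithm 1 returns a labeling $u$ with*
$$\mathbb E\,E(u)\le E(\xi)+O\!\left(\frac{V(\xi)}\ell\min\left\{\log n,\ \sqrt{(H(\xi)+\log(2d))\log n}\right\}\right).$$

**Proof.** Let $e$ be a side shared by two unit squares of $[0,n]^2$. Let $\delta_e$ be the distance between the labels these squares give to an endpoint of $e$, summed over both endpoints.

The unit squares around a site are connected through sides containing that site. So the largest distance between two copies of a site's label, summed over all sites, is at most $\sum_e\delta_e$. Every edge of $\mathcal N$ lies in a unit square, and the four labels of each unit square have the correct joint law. The triangle inequality and the degree bound give
$$\mathbb E\,E(u)\le E(\xi)+8\,\mathbb E\sum_e\delta_e.\tag{5}$$

Fix the shift and a side $e$ in row $t$. Its two unit squares descend from distinct siblings $Q,Q'$ of some side $D\le n$, and $D$ divides $t+\sigma_2$. The siblings agree on the portals of their common side, which contains $e$.

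Let $p$ be an endpoint of $e$, and follow the chain of squares from $Q$ down to its unit square at $e$. Each square of the chain has two consecutive portals enclosing $e$. Interpolate their labels linearly at $p$. At the bottom, this value is the unit square's label for $p$. At the top, it equals the value obtained from $Q'$.

From parent to child, the value changes only when the enclosing interval $I$ is halved. The change is then at most the distance between the midpoint label and the average of the endpoint labels. These three labels belong to one sample in Step 3, so the expected change is at most $\eta(I)$. Counting both chains and both endpoints,
$$\mathbb E[\delta_e\mid\sigma_1,\sigma_2]\le4\sum_{I\in\mathcal I:\ e\subset I,\ |I|\le D/k}\eta(I).$$

An interval $I$ in row $t$ occurs for at most $|I|$ sides $e$. It occurs only if $k|I|\le n$ and $k|I|$ divides $t+\sigma_2$. The horizontal intervals depend only on $\sigma_1$. Given $\sigma_1$, the divisibility has probability $1/(k|I|)$. Columns are symmetric, so
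$$\mathbb E\sum_e\delta_e\le\frac4k\,\mathbb E\sum_{I\in\mathcal I}\eta(I).$$
Since $k>\ell/32$, the proposition follows from (5) and Property 6. □

### 2.4 Successive Relaxation in Trust Regions

A *trust region* is a product $U=\prod_pU_p$ of nonempty subsets of $\mathcal L$. The rectangles of [1] are a special case. Let $SDP_\ell(U)$ be the relaxation of the original costs restricted to $U$. It is at least the value of the reconvexified LP of [1] in that region.

A branch and bound search certifies a lower bound by covering all labelings with trust regions and taking the smallest relaxed value. Such a cover must be very large before it helps.

**Proposition 3.** *In the instance of Proposition 1, let $K\le\exp(n^2/R)$ trust regions cover $\mathcal L^S$. Then one of them satisfies $SDP_\ell(U)=O(n^2\sqrt{\log R})$. The certified bound is thus still below $E_{opt}$ by a factor $\Omega(\sqrt{\log R}/\ell)$.*

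**Proof.** Draw the labels independently from the one-site distributions $\xi^0_p$. Some region $U$ has probability at least $1/K$. For this region,
$$\sum_p\bigl(1-\xi^0_p(U_p)\bigr)\le-\sum_p\ln\xi^0_p(U_p)\le\ln K.$$
In $\xi^0$, replace each label outside $U_p$ by a fixed member of $U_p$. By Property 1, the result is a semidefinite solution of order $\ell$ in $U$. The diameter of $\mathcal L$ is at most $4R$, so one replacement adds at most $32R$ to the matching cost and $32R$ to the incident edges. Hence $SDP_\ell(U)\le3n^2\sqrt m+64R\ln K$. □

Successive convexification follows a single branch, shrinking the regions around the relaxed solution. The gap can also be turned into an error in the matching it returns.

**Proposition 4.** *One can add a single 2D label $z^*$ to the instance of Proposition 1, at any sufficiently large distance from $\mathcal L$, so that the following hold.*

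*(a) Every optimal solution of $LP_\ell$ or $SDP_\ell$ gives $z^*$ weight zero at every site.*

*(b) Once the trust region of any site excludes $z^*$, every remaining labeling has energy $\Omega(\sqrt{\log R}/\ell)$ times the optimum.*

**Proof.** Let $E_0$ be the old optimum and $B=3n^2\sqrt m$. Place $z^*$ at distance $D>4R+B+E_0$ from $\mathcal L$. Give it cost $2B$ at one site $p_0$ and cost zero elsewhere.

The constant labeling $z^*$ has energy $2B$. Any other labeling either avoids $z^*$ or has an edge of cost at least $D$, so its energy is at least $E_0$. This proves (b).

In an optimal relaxed solution, let $\pi_p$ be the weight of $z^*$ at $p$. Let $\chi$ be the sum over edges of the probability that exactly one end has label $z^*$. Since the template is connected, $\pi_p\le\pi_{p_0}+\chi$ for every $p$.

Take the product with $\xi^0$, and replace each occurrence of $z^*$ by that site's label from $\xi^0$. By Property 1, this preserves feasibility. The energy changes by at most
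$$-2B\pi_{p_0}-(D-4R)\chi+B(\pi_{p_0}+\chi).$$
This is negative unless $\pi_{p_0}=\chi=0$, which proves (a). □

### 2.5 Labels of Higher Dimension

With more coordinates, the relaxed solution can carry all $m$ scales at a cost independent of $m$.

**Proposition 5.** *For all sufficiently large $n$ and $2\le\ell\le\log n$, there is an instance of (1) with $d\le n$ and polynomially many labels whose $SDP_\ell$ gap is $\Omega(\log n/\ell)$.*

**Proof.** Take $m=\lfloor\log_{32}(n/(10g))\rfloor=\Omega(\log n)$, and keep the tents and admissible digits of Section 2.2. Let $\omega=(\omega_1,\dots,\omega_m)$ range over all $16^m$ tuples of maps $\omega_j:\mathcal D\to\{\pm1\}$. Replace the number $X(s,a)$ by the vector with coordinates
$$X_\omega(s,a)=16^{-m}\Bigl(s+\sum_j\omega_j(a_j)h_j(s)P_j\Bigr),\qquad P_j=\prod_{i>j}\bigl(1+\omega_i(a_i)\epsilon_i(s)\bigr).$$
The labels now have dimension $2\cdot16^m\le n$. Let $\mathcal L$ be the union of the resulting sets $\mathcal A_p$, and keep the cost (2). There are at most $(n+1)^28^m$ labels.

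In the solution of Property 5, a step from column $s$ to $s+1$ changes the $j$th summand by $\omega_j(a_j)\epsilon_j(s)P_j$. Indeed, either both values of $h_j$ vanish, or the two columns have the same $\lfloor s/32^j\rfloor$ and hence the same $a_j$ and $P_j$. Thus $16^mX_\omega$ changes by
$$1+\sum_j\omega_j(a_j)\epsilon_j(s)P_j=\prod_j\bigl(1+\omega_j(a_j)\epsilon_j(s)\bigr).$$
This product is nonnegative and has average one over $\omega$. Rows are symmetric. Each horizontal or vertical edge therefore costs 1 and each diagonal costs 2, so $SDP_\ell\le6n^2$.

Now fix $s,a,a'$, and let $J$ and $i=\max J$ be as in Property 3. Consider a scale $j>i$. If $h_j(s)>0$, then $a_j=a'_j$. If $h_j(s)=0$, then $\epsilon_j(s)=0$, since otherwise $s$ would be a multiple of $w_j$ and $h_i(s)$ would vanish. So $P_i$ and all summands above scale $i$ are the same for $a$ and $a'$.

For uniformly random $\omega$, the summands below scale $i$ have mean zero given $\omega_i,\dots,\omega_m$. Jensen's inequality and Property 3 give
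$$\|X(s,a)-X(s,a')\|\ge h_i(s)\;\mathbb EP_i\;\mathbb E|\omega_i(a_i)-\omega_i(a'_i)|=h_i(s)\ge\tfrac{14}{15}\sum_{j\in J}h_j(s).$$
As in Proposition 1, Property 4 now yields $E_{opt}=\Omega(mn^2/\ell)$. □

## 3 Comparison of the Bounds

Table 1 lists the largest ratio $E_{opt}/E(\xi)$ over instances of (1) and solutions $\xi$ of order $\ell\ge16$. The entries are the same with or without the semidefinite constraint. Here $H_0$ is a fixed constant at least as large as the entropy bound in Property 5.

The upper bounds come from Proposition 2. The lower bounds come from Propositions 1 and 5, taking $R=\sqrt n$ and the solution $\xi^0$ in the 2D case. For bounded $n$ or $\ell>\log n$, the trivial lower bound of one suffices.

**TABLE 1. Worst Ratio on a Unit-Weight Lattice Template of Side $n$**

| Labels | Relaxed solutions | Lower bound | Upper bound |
|---|---|---|---|
| 2D, $L_1$ | $H(\xi)\le H_0$ | $\Omega(1+\sqrt{\log n}/\ell)$ | $O(1+\sqrt{\log n}/\ell)$ |
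| 2D, $L_1$ | all | $\Omega(1+\sqrt{\log n}/\ell)$ | $O(1+\log n/\ell)$ |
| dimension at most $n$, $L_1$ | all | $\Omega(1+\log n/\ell)$ | $O(1+\log n/\ell)$ |

We have not closed the middle row. By Proposition 2, any asymptotically larger lower bound there must use solutions of unbounded strain entropy.

The constants in our construction are large, so it does not contradict the experiments in [1]. The results limit relaxations and searches guided by them. They are not computational hardness results for arbitrary algorithms.

## 4 Conclusion

For $L_1$ matching with 2D displacements, no fixed order of the Sherali-Adams or Lasserre hierarchy gives a constant factor, even on a lattice Delaunay template with unit weights. Branching into $\exp(n^2/R)$ trust regions does not change this. On such templates, the order needed for a constant factor lies between $\Omega(\sqrt{\log n})$ and $O(\log n)$. The lower end is exact for 2D solutions of bounded strain entropy, and the upper end is exact for $L_1$ labels of dimension up to $n$. It remains open whether the entropy assumption can be removed in the plane.
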